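# How far are mappings in the intermediate sense from quasi-ϕ-nonexpansive mappings?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the iterates of an asymptotically quasi-ϕ-nonexpansive mapping in the intermediate sense are small perturbations of quasi-ϕ-nonexpansive mappings with the same fixed points. The space $E$ is reflexive, strictly convex and smooth, $E^*$ has the Kadec-Klee property, and the mappings are closed and uniformly asymptotically regular. Uniform approximation in the functional ϕ is always possible if and only if $E$ has the Kadec-Klee property. Approximation in norm, uniformly on bounded sets, is always possible if and only if $E$ is uniformly convex. The optimal uniform error bound is computed, and it is finite if and only if $E$ is 2-uniformly convex. When $E$ has the Kadec-Klee property, we also determine which bounded fixed point sets force all orbits to be asymptotic, in the dual norm, to Fejér monotone sequences, and which force all orbits to converge strongly.

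*Keywords:* Asymptotically quasi-ϕ-nonexpansive mapping, Hyers-Ulam stability, Kadec-Klee property, uniform convexity, Fejér monotone sequence.

*2010 MSC:* 47H09, 47J25, 46B20.

## 1. Introduction and Preliminaries

In all that follows, $E\neq\{0\}$ is a real reflexive, strictly convex and smooth Banach space whose dual $E^*$ has the Kadec-Klee property (KKP). The KKP says that weak convergence of a sequence, together with convergence of the norms to the norm of the limit, implies strong convergence. It is assumed for $E$ itself only where stated. The letter $C$ stands for a nonempty closed convex subset of $E$.

The normalized duality mapping $J:E\to E^*$ is a strictly monotone bijection. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. The function $p\mapsto\phi(p,x)-\phi(p,y)$ is continuous and affine, and
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{1.1}$$

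Let $T:C\to C$ have a nonempty fixed point set $Fix(T)$, and set
$$\xi_n(T)=\sup_{p\in Fix(T),\,x\in C}\big(\phi(p,T^nx)-\phi(p,x)\big)\in[0,\infty].$$
We call $T$

- *quasi-ϕ-nonexpansive* [13] if $\xi_1(T)=0$;
- *asymptotically quasi-ϕ-nonexpansive in the intermediate sense* [14] if $\xi_n(T)\to0$;
- *closed* if its graph is norm closed;
- *uniformly asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$.

A mapping with the last three properties will be called *admissible*.

The intermediate sense originates with Bruck, Kuczumow and Reich [3], and Qin and Wang [14] adapted it to ϕ. Zhang and Cho [17] studied a monotone projection algorithm for admissible mappings when $E$ also has the KKP. There the numbers $\xi_n(T)$ are carried along as tolerances in the cutting half-spaces.

The definition says that $T^n$ nearly satisfies the inequality of a quasi-ϕ-nonexpansive mapping. In the spirit of Hyers and Ulam [6], we ask:

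*Is $T^n$ near a mapping which satisfies that inequality exactly? Is each orbit of $T$ near a sequence which satisfies it at every step?*

Let $\mathcal Q(T)$ be the set of quasi-ϕ-nonexpansive mappings $S:C\to C$ with $Fix(S)=Fix(T)$, and let
$$d_n(T)=\inf_{S\in\mathcal Q(T)}\ \sup_{x\in C}\|T^nx-Sx\|,\qquad \inf\emptyset=\infty .$$
A sequence $\{z_n\}$ in $E$ is *ϕ-Fejér monotone* with respect to $F$ if $\phi(p,z_{n+1})\le\phi(p,z_n)$ for all $p\in F$ and all $n$.

The answer to the first question depends on the convexity of the norm (Theorems 2.1 and 2.2). When $E$ has the KKP and the fixed point set is bounded, the answer to the second depends only on the affine hull of that set (Theorem 2.3). We know of no earlier treatment of either question. The convergence theorem of [17] is not used.

*Remark* 1.1. The closest earlier results on orbits assume that the fixed point set has an interior point. Under this assumption Moreau [11] proved strong convergence of the iterates of a nonexpansive mapping in a Hilbert space. Kirk and Sims [8] and Powell [12] gave versions for uniformly convex spaces, and Combettes [5] treated sequences that are Fejér monotone up to summable errors. Theorem 2.3 needs neither interior points nor summability.

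The optimal error bound will involve the constant
$$K_E=\sup_{x\ne y}\frac{\|x-y\|}{\sqrt{\phi(x,y)}}\in[1,\infty].$$

*Remark* 1.2. By the equivalent descriptions of strong convexity of a function on a line, $K_E^{-2}$ is the largest $c\ge 0$ such that $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2c\|y\|^2$ for all $x,y$. Thus $K_E<\infty$ exactly when $E$ is 2-uniformly convex, and $K_E=1$ in a Hilbert space. For an $L^p$ space of dimension at least two, $K_E=(p-1)^{-1/2}$ if $1<p\le2$ and $K_E=\infty$ if $2<p<\infty$. See [2, 16].

Four lemmas will be needed.

**Lemma 1.3** ([1]). *For $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$. For all $y\in C$,*
$$\langle y-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\qquad \phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x).$$

**Lemma 1.4.** *The mapping $J$ is norm continuous. If $E$ has the KKP, then $J^{-1}$ and $\Pi_C$ are norm continuous, and*
$$p_n\to p,\quad\phi(p_n,x_n)\to0\quad\Longrightarrow\quad x_n\to p. \tag{1.2}$$

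*Proof.* These facts are standard, and we recall the argument. Suppose that $\|x_n\|\to\|p\|$ and $\langle p,Jx_n\rangle\to\|p\|^2$. By smoothness, $Jp$ is the only weak cluster point of $\{Jx_n\}$. The KKP of $E^*$ then gives $Jx_n\to Jp$. In particular, $J$ is continuous.

If $E$ has the KKP, the same argument applies to $J^{-1}$, the duality mapping of $E^*$, and (1.2) follows. Finally, let $x_n\to x$, $z_n=\Pi_Cx_n$ and $z=\Pi_Cx$. The sequence $\{z_n\}$ is bounded, and
$$\phi(z,z_n)\le\phi(z,x_n)-\phi(z_n,x_n)=\phi(z,x)-\phi(z_n,x)+o(1)\le o(1).$$
Hence $z_n\to z$. □

**Lemma 1.5** (cf. [14, 17]). *The fixed point set of a quasi-ϕ-nonexpansive mapping is closed and convex. If $E$ has the KKP, the same holds for every closed $T$ with $\xi_n(T)\to0$.*

*Proof.* The inequality $\phi(p,T^nx)\le\phi(p,x)+\xi_n(T)$ extends to all $p$ in the closed convex hull of $Fix(T)$. Take $x=p$. In the first case $Tp=p$ at once. In the second case $T^np\to p$ by (1.2), and closedness gives $Tp=p$. □

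**Lemma 1.6** ([4, 7]). *The space $E$ is uniformly convex if and only if $J^{-1}$ is uniformly continuous on the unit sphere of $E^*$, or equivalently on bounded sets. In that case $E$ has the KKP, and $\phi(x_n,y_n)\to0$ with $\{x_n\}$ bounded implies $\|x_n-y_n\|\to0$. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.*

## 2. Main results

We first show that an additive error can always be removed at a cost arbitrarily close to the error itself. The averages formed in $E^*$ are the usual ones of hybrid methods, as in [10]. What matters is the choice of the weight.

**Theorem 2.1.** *Let $E$ have the KKP, let $F\subset C$ be nonempty, closed and convex, and let $\xi\in[0,\infty)$. Suppose that $U:C\to C$ satisfies*
$$\phi(p,Ux)\le\phi(p,x)+\xi,\quad\forall p\in F,\ \forall x\in C.$$
*Then, for every $\delta>0$, there is a quasi-ϕ-nonexpansive mapping $S:C\to C$ such that $Fix(S)=F$ and*
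$$\phi(Sx,Ux)\le\xi+\delta,\quad\forall x\in C.$$
*If $U$ is continuous, then $S$ can be chosen continuous.*

*Proof.* For $x,y\in C$ and $t\in[0,1]$, put
$$\Psi_t(z)=(1-t)\phi(z,x)+t\phi(z,y),\qquad z_t=z_t(x,y)=\Pi_CJ^{-1}\big((1-t)Jx+tJy\big).$$
The function $\Psi_t$ differs by a constant from $\phi(\cdot,J^{-1}((1-t)Jx+tJy))$. By Lemma 1.3,
$$\phi(p,z_t)\le\Psi_t(p)-\Psi_t(z_t),\quad\forall p\in C. \tag{2.1}$$
Define $h(0)=\phi(x,y)$ and, for $t>0$,
$$h(t)=\frac{\Psi_t(z_t)}t=\min_{z\in C}\Big(\phi(z,y)+\frac{1-t}t\,\phi(z,x)\Big).$$
Then $h(1)=0$ and
$$\phi(z_t,y)\le h(t)\le\phi(x,y). \tag{2.2}$$
By Lemma 1.4, $z_t(x,y)$ is jointly continuous in $(t,x,y)$. So is $h$, with continuity at $t=0$ following from (2.2).

If $x\ne y$, then $h$ is strictly decreasing in $t$. Indeed, $z_t=x$ with $t>0$ would give $\langle y-x,Jy-Jx\rangle\le0$ by Lemma 1.3. Hence $\phi(z_t,x)>0$, and using $z_t$ in the minimum defining $h(t')$ gives $h(t')<h(t)$ for $t'>t$. The endpoint $t=0$ is covered by (2.2).

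Now take $y=Ux$. Let $t(x)$ be the least $t$ with $h(t)\le\xi$, and put $S_0x=z_{t(x)}$. By (2.2), $\phi(S_0x,Ux)\le\xi$. If $t(x)=0$, then $S_0x=x$. If $t=t(x)>0$, then $\Psi_t(z_t)=t\xi$, while $\Psi_t(p)\le\phi(p,x)+t\xi$ for $p\in F$. By (2.1), in both cases
$$\phi(p,S_0x)\le\phi(p,x),\quad\forall p\in F.$$

Suppose that $U$ is continuous, and let $x_n\to x$ and $t(x_n)\to t^*$. Then $h(t^*)\le\xi$ at the pair $(x,Ux)$, with equality if $t^*>0$. If $x\neq Ux$, strict monotonicity gives $t^*=t(x)$. If $x=Ux$, then $z_t=x$ for every $t$. In either case $S_0x_n\to S_0x$, so $S_0$ is continuous.

It remains to remove the fixed points outside $F$. With $w=S_0x$, put
$$Sx=z_{\varepsilon(x)}(w,\Pi_Fw),$$
where $\varepsilon(x)\in(0,1)$ is so small that $\phi(Sx,Ux)<\xi+\delta$. If $U$ is continuous, the pairs $(x,\varepsilon)$ satisfying this strict inequality form an open neighbourhood of $C\times\{0\}$ in $C\times[0,1]$. We then take $\varepsilon(x)$ to be half the minimum of $1$ and the distance from $(x,0)$ to its complement. This makes $S$ continuous.

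By (2.1) and Lemma 1.3,
$$\phi(p,Sx)\le\phi(p,x)-\varepsilon(x)\,\phi(\Pi_Fw,w),\quad\forall p\in F.$$
Taking $x=p$ gives $F\subset Fix(S)$. Conversely, $Sx=x$ forces $w\in F$, and then $x=Sx=w\in F$. □

The next theorem determines the spaces in which each form of approximation holds. Its assertions refer to admissible mappings on all nonempty closed convex subsets $C$ of $E$.

**Theorem 2.2.** *Let $E$ be a reflexive, strictly convex and smooth Banach space such that $E^*$ has the KKP.*

1. *The space $E$ has the KKP if and only if, for every admissible $T$, there are $S_n\in\mathcal Q(T)$ with $\sup_{x\in C}\phi(S_nx,T^nx)\to0$.*
2. *The space $E$ is uniformly convex if and only if, for every admissible $T$, there are $S_n\in\mathcal Q(T)$ with $\|T^nx-S_nx\|\to0$ uniformly on bounded subsets of $C$.*
3. *For every $\xi>0$,*
$$\sup\{d_n(T):\ T\text{ admissible},\ n\ge1,\ \xi_n(T)\le\xi\}=K_E\sqrt\xi .$$
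*In particular, this supremum is finite if and only if $E$ is 2-uniformly convex.*

*All three assertions remain true if only continuous $T$ are considered.*

*Proof.* **Step 1. The positive assertions.** Let $E$ have the KKP. By Lemma 1.5 and Theorem 2.1, for each $\delta>0$ there is $S\in\mathcal Q(T)$ with
$$\phi(Sx,T^nx)\le\xi_n(T)+\delta,\quad\forall x\in C. \tag{2.3}$$
If $\xi_n(T)=\infty$, take $S=\Pi_{Fix(T)}$. The choice $\delta=1/n$ gives the approximation in (1). The resulting $S_n$ are uniformly bounded on bounded sets, so Lemma 1.6 gives the approximation in (2) when $E$ is uniformly convex. If $K_E<\infty$, then $E$ has the KKP and (2.3) gives $d_n(T)\le K_E\sqrt{\xi_n(T)}$. Asymptotic regularity has not been used.

**Step 2. Spaces without the KKP.** We construct a continuous admissible $T$ with exactly two fixed points. Then $\mathcal Q(T)=\emptyset$ by Lemma 1.5. Since $K_E=\infty$, this settles all three assertions for such spaces. The device of shifting along a closed topological ray is due to Klee [9].

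There are unit vectors $y_k$ converging weakly to a unit vector $p$, with $\|y_k-p\|\ge\varepsilon>0$. We may assume that $\langle y_k,Jp\rangle\ge1/2$. For a finite-dimensional subspace $X$, weak lower semicontinuity of the norm gives $\liminf_k\operatorname{dist}(y_k-p,X)\ge\varepsilon/2$. Passing to a subsequence, we may therefore assume that
$$\operatorname{dist}(y_k,X_k)\ge\varepsilon/3,\qquad X_k=\operatorname{span}\{p,y_1,\dots,y_{k-1}\}.$$

Let $y(\tau)$, $\tau\ge0$, run through the segments $[y_k,y_{k+1}]$ in order, traversing the $k$-th at constant speed in time $k$. The distance from $(1-\lambda)y_k+\lambda y_{k+1}$ to $X_k$ is at least
$$\max\{\lambda\varepsilon/3,\ (1-\lambda)\varepsilon/3-\lambda\},$$
which is bounded below by a positive constant. For $\theta\in[0,1]$, put
$$m=m(\theta,\tau)=\frac{1+\theta}2\,p+\frac{1-\theta}2\,y(\tau),\qquad W(\theta,\tau)=\theta\frac m{\|m\|}.$$
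We have $1\ge\|m\|\ge\langle y(\tau),Jp\rangle\to1$. Expanding $\|m\|^2=\langle m,Jm\rangle$ gives $\langle p,Jm\rangle\ge2\|m\|^2-1$. Hence
$$\langle p,Jm\rangle/\|m\|\to1\quad\text{as }\tau\to\infty,\text{ uniformly in }\theta. \tag{2.4}$$

Since $\|W(\theta,\tau)\|=\theta$ and the vectors $p,y_1,y_2,\dots$ are linearly independent, $W$ is injective on $(0,1)\times[0,\infty)$. Suppose that $\theta_j\to\theta\in(0,1)$ and $\tau_j\to\infty$. Each $W(\theta_j,\tau_j)$ lies in some $X_k$. On the other hand, $\liminf_j\operatorname{dist}(W(\theta_j,\tau_j),X_k)$ has a positive lower bound independent of $k$. So the sequence has no convergent subsequence.

It follows that $W$ is a homeomorphism of $(0,1)\times[0,\infty)$ onto a relatively closed subset of $O=\{x:0<\|x\|<1\}$. By the Tietze theorem, there is a continuous $\psi:O\to[0,\infty)$ with $\psi(W(\theta,\tau))=\tau$. On the closed unit ball define
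$$T0=0,\qquad Tx=W(\|x\|,\psi(x)+1)\ \ (x\in O),\qquad Tx=p\ \ (\|x\|=1).$$
This mapping is continuous, because $W(\theta,\tau)$ tends to $0$ as $\theta\to0$ and to $p$ as $\theta\to1$, uniformly in $\tau$.

On $O$ we have $T^nx=W(\|x\|,\psi(x)+n)$. Thus $Fix(T)=\{0,p\}$, and $T$ is uniformly asymptotically regular because the speed of $y$ tends to zero. Moreover $\phi(0,T^nx)=\phi(0,x)$. With $\theta=\|x\|$ and $m=m(\theta,\psi(x)+n)$,
$$\phi(p,T^nx)=(1-\theta)^2+2\theta\Big(1-\frac{\langle p,Jm\rangle}{\|m\|}\Big),\qquad(1-\theta)^2\le\phi(p,x).$$
By (2.4), $\xi_n(T)\to0$.

For the rest of the proof $E$ has the KKP, so that $J$ is a homeomorphism.

**Step 3. The lower bound in (3).** Let $\phi(q,y)=\xi$, and let $x'=q-a(y-q)$ with $a>0$. Choose a continuous $\lambda:E\to[0,1]$ which vanishes on $[q,y]$ and equals $1$ at $x'$. Put
$$Tx=q+\lambda(x)(y-q).$$
Then $T^2$ is constantly $q$, so $T$ is admissible with $Fix(T)=\{q\}$. By (1.1) and the monotonicity of $J$, we have $\phi(q,z)\le\phi(q,y)$ for $z\in[q,y]$. Hence $\xi_1(T)\le\xi$.

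Every $S\in\mathcal Q(T)$ satisfies $\phi(q,Sx')\le\phi(q,x')$. By (1.2), $Sx'\to q$ as $a\to0$, uniformly in $S$. Since $Tx'=y$, the supremum in (3) is at least $\|y-q\|$. By the homogeneity of ϕ, it is at least $K_E\sqrt\xi$.

**Step 4. Necessity of uniform convexity in (2).** Suppose that $E$ is not uniformly convex. By Lemma 1.6, there are $\varepsilon>0$ and unit vectors $f_k,g_k\in E^*$ with
$$\delta_k=\|f_k-g_k\|\to0,\qquad\|J^{-1}f_k-J^{-1}g_k\|\ge\varepsilon.$$
Since $J^{-1}$ is continuous, $\{f_k\}$ has no convergent subsequence. Put $\eta_k=5\sqrt{\delta_k}$. After passing to a subsequence, $\eta_k\le1$ and the closed balls $B_k$ with centre $f_k$ and radius $4\eta_k$ are uniformly separated.

We shall define $R:E^*\to E^*$ and take $T=J^{-1}RJ$, with the closed unit ball of $E$ as fixed point set. The error of a move from $f$ to $g$ is then
$$e(f,g)=\sup_{\|p\|\le1}\big(\phi(p,J^{-1}g)-\phi(p,J^{-1}f)\big)=\|g\|^2-\|f\|^2+2\|g-f\|.$$
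Let $\pi f=f/\max\{1,\|f\|\}$. If $\|f\|\ge1$, then $e(f,\pi f)=-(\|f\|-1)^2$. Consider the open sets
$$O_k=\Big\{f:\ 1<\|f\|<1+2\eta_k,\ \ \|\pi f-f_k\|<\tfrac12(\|f\|-1)^2\Big\}\subset B_k.$$
For $f\in O_k$ we have $e(f,f_k)\le e(f,\pi f)+2\|\pi f-f_k\|<0$. Since $e(f,\cdot)$ is convex,
$$e(f,g)\le0,\quad\forall f\in O_k,\ \forall g\in[f_k,\pi f]. \tag{2.5}$$

We next construct an arc which starts very near $f_k$, visits $(1+\eta_k)g_k$ and ends at $f_k$. For $s\in[0,1]$, let $u_k(s)$ be the normalization of $(1-s)f_k+sg_k$, so that $\|u_k(s)-f_k\|\le2s\delta_k$. Choose $a_k\in(0,\eta_k/2)$ and $s_k\in(0,1)$ with $4s_k\delta_k<a_k^2$, and put
$$q_k=J^{-1}f_k,\qquad x_k=J^{-1}\big((1+a_k)u_k(s_k)\big).$$
By (1.2), we can take $a_k$ so small that
$$\phi(q_k,z)\le\phi(q_k,x_k)\quad\Longrightarrow\quad\|z-q_k\|\le1/k. \tag{2.6}$$
Let $A_k$ be the image under $(r,s)\mapsto(1+r)u_k(s)$ of the simple polygonal path with successive vertices
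$$(a_k,s_k),\quad(\eta_k/2,s_k),\quad(\eta_k/2,1),\quad(\eta_k,1),\quad(\eta_k,0),\quad(0,0).$$
This is an arc from $Jx_k$ to $f_k$. Since $2\delta_k<\eta_k^2/8$, we have $A_k\setminus\{f_k\}\subset O_k$.

Parametrize the arc by a homeomorphism $w_k:[0,L_k]\to A_k$ with $w_k(0)=f_k$ and $w_k(L_k)=Jx_k$. By slowing it down, we arrange that
$$\|J^{-1}w_k(t)-J^{-1}w_k(t')\|\le1/k\quad\text{if }|t-t'|\le1, \tag{2.7}$$
and that $w_k(L_k-n_k)=(1+\eta_k)g_k$ for some integer $n_k\ge k$.

Extend $w_k^{-1}$ to a continuous function $\psi_k:E^*\to[0,L_k]$. For $f\in O_k$, set
$$\chi(f)=\frac{\operatorname{dist}(f,E^*\setminus O_k)}{\operatorname{dist}(f,E^*\setminus O_k)+\operatorname{dist}(f,A_k)},\qquad\sigma=\chi(f)\big(\psi_k(f)+1\big)-1,$$
$$Rf=\begin{cases}w_k(\max\{\sigma-1,0\}),&\sigma\ge0,\\(1+\sigma)f_k-\sigma\,\pi f,&\sigma\le0.\end{cases}$$
Outside $\bigcup_kO_k$, let $R=\pi$.

The two formulas agree at $\sigma=0$. As $f$ approaches a boundary point of $O_k$ other than $f_k$, we have $\sigma\to-1$. Near $f_k$ we have $\sigma<1$, and hence $Rf\in[f_k,\pi f]$. Therefore $R$ is continuous.

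A point $f\in O_k$ is sent either into $[f_k,\pi f]$, where it stays, or onto $A_k$. On $A_k$ the parameter decreases by one at each step until $f_k$ is reached. Hence $Fix(T)$ is the unit ball. Also $R^nf\in B_k$ for all $n$, so $e(f,R^nf)\le96\eta_k$. For $n\ge L_k$, (2.5) gives $e(f,R^nf)\le0$. Together with (2.7), this yields
$$\xi_n(T)\le\sup_{k:\,L_k>n}96\eta_k\to0,\qquad\sup_{x\in E}\|T^{n+1}x-T^nx\|\le\sup_{k:\,L_k>n}\frac1k\to0.$$
Thus $T$ is continuous and admissible.

Finally, $\{x_k\}$ is bounded and $T^{n_k}x_k=(1+\eta_k)J^{-1}g_k$. By (2.6), every $S\in\mathcal Q(T)$ satisfies
$$\|T^{n_k}x_k-Sx_k\|\ge\varepsilon-\eta_k-1/k.$$
So the approximation in (2) is impossible. □

Theorem 2.2 corrects each iterate separately. We now ask whether a whole orbit can be corrected at once. Write $\operatorname{aff}F$ for the algebraic affine hull of $F$. The first step below is a Dini argument, modelled on the classical theorem that monotone weakly convergent sequences converge in norm when the ordering cone is normal [15].

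**Theorem 2.3.** *Let $E$ be a reflexive, strictly convex and smooth Banach space, and let $E$ and $E^*$ have the KKP. Let $F\subset E$ be nonempty, bounded, closed and convex.*

1. *The set $\operatorname{aff}F$ is closed if and only if the following holds. For every admissible $T:C\to C$ with $Fix(T)=F$ and every $x\in C$, there is a sequence $\{z_n\}$ in $E$, ϕ-Fejér monotone with respect to $F$, such that $\|JT^nx-Jz_n\|\to0$.*
2. *The set $\operatorname{aff}F$ is closed and has finite codimension if and only if every orbit of every admissible $T$ with $Fix(T)=F$ converges strongly to a point of $F$.*

*The conditions on $\operatorname{aff}F$ are sufficient for unbounded $F$ as well. In* (1) *one can then arrange that*
$$\phi(p,z_n)=\lim_{k\to\infty}\phi(p,T^kx)\le\phi(p,x),\quad\forall p\in F,\ \forall n\ge1. \tag{2.8}$$

*Proof.* Fix $p_0\in F$ and put $V=\operatorname{span}(F-F)$, so that $\operatorname{aff}F=p_0+V$. Steps 1 and 2 do not use the boundedness of $F$.

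**Step 1. Uniform convergence on bounded parts of $F$.** Let $x_n=T^nx$. For $p\in F$,
$$\phi(p,x_{n+m})\le\phi(p,x_n)+\xi_m(T).$$
Hence $\{x_n\}$ is bounded, and $a(p)=\lim_n\phi(p,x_n)$ exists and equals $\inf_{n\ge0}\phi(p,x_n)$. Choose a subsequence along which $Jx_n$ converges weakly to some $g$ and $\|x_n\|^2$ converges to some $\alpha$. Then $\|g\|^2\le\alpha$ and
$$a(p)=\|p\|^2-2\langle p,g\rangle+\alpha .$$
The functions
$$b_n(p)=\phi(p,x_n)-a(p)=\|x_n\|^2-\alpha-2\langle p,Jx_n-g\rangle$$
are nonnegative and weakly continuous on $F$. They tend to zero pointwise, and $b_{n+m}\le b_n+\xi_m(T)$.

Let $F_0=\{p\in F:\|p-p_0\|\le1\}$, which is weakly compact. Given $\varepsilon>0$, finitely many of the weakly open sets $\{b_n<\varepsilon\}$ cover $F_0$. It follows that $b_N<2\varepsilon$ on $F_0$ for all large $N$. Therefore $Jx_n-g\to0$ uniformly on $F_0-F_0$.

The set $F_0-F_0$ is closed, convex and symmetric, and its multiples cover $V$. If $V$ is closed, the Baire theorem shows that it contains a ball of $V$ about the origin. Thus
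$$V\text{ closed}\quad\Longrightarrow\quad\|(Jx_n-g)|_V\|\to0. \tag{2.9}$$

We also note that if a subsequence of $\{x_n\}$ converges strongly to $z$, then $z\in F$ and $x_n\to z$. Indeed, asymptotic regularity and closedness give $Tz=z$. Then $a(z)=0$, and (1.2) applies.

**Step 2. Sufficiency.** Let $V$ be closed. By (2.9) and the Hahn-Banach theorem, there are $f_n\in g+V^\perp$ with $\|f_n-Jx_n\|\to0$.

If $V$ has finite codimension, then $\{f_n\}$ has a convergent subsequence. So does $\{x_n\}$, and the last observation of Step 1 proves sufficiency in (2).

For (1), suppose first that $\|g\|^2=\alpha$. By the KKP of $E^*$, a subsequence of $\{Jx_n\}$ converges strongly. Hence $x_n\to z\in F$, and we take $z_n=z$.

Now suppose that $\kappa=\alpha-\|g\|^2>0$. The functions
$$\Phi_n(s)=\|p_0\|^2-2\langle p_0,g+s(f_n-g)\rangle+\|g+s(f_n-g)\|^2$$
are convex, with $\Phi_n(0)=a(p_0)-\kappa$ and $\Phi_n(1)\to a(p_0)$. For each $\beta\in(0,1)$, convexity gives
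$$\Phi_n(1-\beta)<a(p_0)<\Phi_n(1+\beta)$$
for large $n$. So there are $s_n\to1$ with $\Phi_n(s_n)=a(p_0)$ for all $n\ge N$.

Put $z_n=J^{-1}(g+s_n(f_n-g))$ for $n\ge N$, and $z_n=z_N$ for $n<N$. Then $\|Jz_n-Jx_n\|\to0$ and $\phi(p_0,z_n)=a(p_0)$. Since $Jz_n$ agrees with $g$ on $V$, we get $\phi(p,z_n)=a(p)$ for every $p\in F$. This is (2.8).

**Step 3. An admissible mapping with a divergent orbit.** Let $F$ be bounded, and suppose that $V$ is not closed or has infinite codimension. We claim that there is a weakly null sequence of unit vectors $f_k\in E^*$ with
$$\sup_{p\in F}|\langle p,f_k\rangle|\to0, \tag{2.10}$$
and with $\|f_k|_V\|\ge1/2$ in case $V$ is not closed.

If $V$ is closed, any weakly null sequence of unit vectors in the infinite-dimensional reflexive space $V^\perp$ will do.

If $V$ is not closed, the weakly compact, convex and symmetric set $F-F$ contains no ball of $\overline V$ about the origin. Separation in $\overline V$ and norm-preserving extension give $h_k\in E^*$ with
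$$\|h_k\|=\|h_k|_V\|=1,\qquad\sup_{v\in F-F}|\langle v,h_k\rangle|\le1/k.$$
Along a subsequence, $h_k$ converges weakly to some $h\in V^\perp$. The normalizations $f_k$ of $h_k-h$ prove the claim. In this case we also choose $c_k>0$ and $p_k,p_k'\in F$ such that
$$v_k=c_k(p_k-p_k'),\qquad\|v_k\|=1,\qquad\langle v_k,f_k\rangle\ge1/3.$$
If $V$ is closed, put $c_k=1$.

Passing to a subsequence, we may assume that $|\langle J^{-1}f_k,f_{k+1}\rangle|\le1/2$. Then, for real $s$ and $t$,
$$\|sf_k+tf_{k+1}\|\ge\max\{|s|-|t|/2,\ |t|-|s|\}\ge(|s|+|t|)/7. \tag{2.11}$$
Choose integers $M_k\ge kc_k$, and define a continuous curve $f(\tau)$, $\tau\ge0$, in stages. In stage $k$ the curve starts at $f_k$, goes $M_k$ times around the unit circle of $\operatorname{span}\{f_k,f_{k+1}\}$, and then follows this circle to $f_{k+1}$. By (2.10) and (2.11), $f(\tau)$ tends weakly to zero and
$$\omega(\tau)=\sup_{p\in F}|\langle p,f(\tau)\rangle|\to0 .$$

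Choose a continuous strictly decreasing function $\rho$ with $\rho>1+2\omega$ and $\rho(\tau)\to1$. Put
$$W(\tau)=\rho(\tau)J^{-1}f(\tau).$$
This curve is injective, since its norm is strictly decreasing. If $\tau_j\to\infty$, then $JW(\tau_j)$ is weakly null with norms tending to $1$, so $\{W(\tau_j)\}$ has no convergent subsequence. Thus $W$ is a homeomorphism of $[0,\infty)$ onto a closed set $\Gamma$. Using uniform continuity on compact intervals, we slow down the parameter so that
$$\sup_{0\le t\le1}\big(\|W(\tau+t)-W(\tau)\|+\|JW(\tau+t)-JW(\tau)\|\big)\to0. \tag{2.12}$$

Let
$$O=\Big\{x\in E:\ \|x\|^2-2\sup_{p\in F}\langle p,Jx\rangle>1\Big\}.$$
This set is open and disjoint from $F$. It contains $\Gamma$, because $\rho(\rho-2\omega)>1$. Extend $W^{-1}$ to a continuous function $\psi:E\to[0,\infty)$, and define
$$\tau(x)=\psi(x)+\frac{\operatorname{dist}(x,\Gamma)}{\operatorname{dist}(x,E\setminus O)}\quad(x\in O),\qquad Tx=\begin{cases}W(\tau(x)+1),&x\in O,\\ \Pi_Fx,&x\notin O.\end{cases}$$

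The restrictions of $T$ to $O$ and to $E\setminus O$ are continuous. If $x_j\in O$ and $x_j\to x\notin O$, then $\tau(x_j)\to\infty$, so $\{Tx_j\}$ has no convergent subsequence. Hence $T$ is closed.

For $x\in O$ we have $T^nx=W(\tau(x)+n)$. Thus $Fix(T)=F$, and $T$ is uniformly asymptotically regular by (2.12). Since $\phi(p,x)>\|p\|^2+1$ for $x\in O$ and $p\in F$,
$$\xi_n(T)\le\sup_{\tau\ge n}\big(\rho(\tau)^2+2\rho(\tau)\omega(\tau)-1\big)\to0.$$
So $T$ is admissible, and its orbit $\{W(n)\}$ does not converge strongly. This proves necessity in (2).

**Step 4. Necessity in (1).** Let $V$ be nonclosed, and suppose that $\{z_n\}$ is ϕ-Fejér monotone with $\|Jz_n-JW(n)\|\to0$. Put $B=\sup_{p\in F}\phi(p,z_1)<\infty$. For each $p\in F$, the sequence $\{\phi(p,z_n)\}$ has total variation at most $B$. Since
$$2\langle p_k-p_k',Jz_n\rangle=\phi(p_k',z_n)-\phi(p_k,z_n)+\|p_k\|^2-\|p_k'\|^2,$$
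the sequence $n\mapsto\langle v_k,Jz_n\rangle$ has total variation at most $c_kB$.

On the other hand, each of the $M_k$ turns in stage $k$ passes through $f_k$ and $-f_k$. For large $k$, by (2.12), each turn makes $\langle v_k,Jz_n\rangle$ pass from a value at least $1/4$ to a value at most $-1/4$. Hence $kc_k/2\le M_k/2\le c_kB$ for all large $k$, a contradiction. □

*Remark* 2.4. If $\operatorname{aff}Fix(T)=E$, then (2.9) alone gives strong convergence of every orbit, and closedness makes the limit a fixed point. Asymptotic regularity is not needed in this case. This contains Moreau's theorem [11]. It also covers fixed point sets without interior points, such as the positive cone of $\ell^2$ and its intersection with the unit ball.

In uniformly convex and uniformly smooth spaces, the class has a purely metric description on bounded domains.

**Corollary 2.5.** *Let $E$ be uniformly convex and uniformly smooth, let $C$ be bounded, and let $T:C\to C$ be closed with $Fix(T)\ne\emptyset$. Then $T$ is asymptotically quasi-ϕ-nonexpansive in the intermediate sense if and only if $d_n(T)\to0$.*

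*Proof.* Necessity is Step 1 of the proof of Theorem 2.2. Sufficiency follows from the uniform continuity of ϕ on $C\times C$. □

For Lebesgue spaces, Theorem 2.2(3) and Remark 1.2 give the following.

**Corollary 2.6.** *Let $E$ be an $L^p$ space of dimension at least two. If $1<p\le2$, every admissible $T$ satisfies*
$$d_n(T)\le\sqrt{\frac{\xi_n(T)}{p-1}},$$
*and the constant is optimal. If $2<p<\infty$, then for each $\xi>0$ the numbers $d_n(T)$ with $T$ admissible and $\xi_n(T)\le\xi$ have no finite upper bound.*

In a Hilbert space $J$ is the identity and $\phi(x,y)=\|x-y\|^2$, so the results take the following form.

**Corollary 2.7.** *Let $E$ be a Hilbert space and let $T:C\to C$ be admissible.*

1. *We have $d_n(T)\le\sqrt{\xi_n(T)}$, and the constant $1$ is optimal over all admissible mappings.*
2. *If $\operatorname{aff}Fix(T)$ is closed, every orbit differs from a Fejér monotone sequence in $E$ by a norm null sequence.*
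3. *If $\operatorname{aff}Fix(T)$ is closed and has finite codimension, every orbit converges strongly to a fixed point.*

*Remark* 2.8. The Hilbert cube $\{p\in\ell^2:|p_k|\le1/k\text{ for all }k\}$ has a nonclosed affine hull. By Theorem 2.3, it is the fixed point set of an admissible mapping with an orbit that is asymptotic to no Fejér monotone sequence. So even in a Hilbert space, the mappings $S_n$ of Theorem 2.2 cannot in general be the powers of a single member of $\mathcal Q(T)$.

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, (1996), 15–50.

[2] K. Ball, E. A. Carlen, E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., **115** (1994), 463–482.

[3] R. E. Bruck, T. Kuczumow, S. Reich, *Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property*, Colloq. Math., **65** (1993), 169–179.

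[4] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, (1990).

[5] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, (2001), 115–152.

[6] D. H. Hyers, S. M. Ulam, *On approximate isometries*, Bull. Amer. Math. Soc., **51** (1945), 288–292.

[7] S. Kamimura, W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., **13** (2002), 938–945.

[8] W. A. Kirk, B. Sims, *Convergence of Picard iterates of nonexpansive mappings*, Bull. Polish Acad. Sci. Math., **47** (1999), 147–155.

[9] V. L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., **78** (1955), 30–45.

[10] S. Matsushita, W. Takahashi, *A strong convergence theorem for relatively nonexpansive mappings in a Banach space*, J. Approx. Theory, **134** (2005), 257–266.

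[11] J.-J. Moreau, *Un cas de convergence des itérées d'une contraction d'un espace hilbertien*, C. R. Acad. Sci. Paris Sér. A, **286** (1978), 143–144.

[12] T. Powell, *A new metastable convergence criterion and an application in the theory of uniformly convex Banach spaces*, arXiv:1902.09284, (2019).

[13] X. Qin, Y. J. Cho, S. M. Kang, *Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces*, J. Comput. Appl. Math., **225** (2009), 20–30.

[14] X. Qin, L. Wang, *On asymptotically quasi-ϕ-nonexpansive mappings in the intermediate sense*, Abstr. Appl. Anal., **2012** (2012), 13 pages.

[15] H. H. Schaefer, *Topological Vector Spaces*, Springer, New York, (1971), Chapter V.

[16] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138.

[17] M. Zhang, S. Y. Cho, *A monotone projection algorithm for solving fixed points of nonlinear mappings and equilibrium problems*, J. Nonlinear Sci. Appl., **9** (2016), 1453–1462.
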